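# Optimal placement of point sources in a strongly absorbing planar medium

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of illuminating a smooth planar region homogeneously by $N$ non-negative point sources, chosen from a control set at positive distance, is solved to leading order when the penetration depth $\varepsilon$ tends to zero and $N$ is of order $\varepsilon^{-1/2}$. Under two geometric assumptions, which hold for instance if the region and the surrounding medium are convex, the optimal value and the limiting distribution of the sources are given by an explicit concave problem involving a theta function. Almost all sources lie as far from the points they illuminate as the geometry allows. The measure space relaxation behaves differently. For positive control cost its sources lie on the near side of the control set, and, apart from countably many exponential decay rates of the cost parameter, their number is of larger order than $\varepsilon^{-1/2}$ whenever a set of positive length is lit.

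## 1 INTRODUCTION

We study the placement problem

$$
(\mathcal P_N)\qquad
\begin{cases}
\displaystyle\min_{u\in\mathcal M_N(K)}\ \tfrac12\|y-1\|^2_{L^2(\omega_o)}\\[1mm]
\text{subject to }-\varepsilon^2\Delta y+y=u\ \text{ in }\Omega,\qquad \partial_ny+\lambda_\varepsilon y=0\ \text{ on }\partial\Omega,
\end{cases}
$$

where $\mathcal M_N(K)$ consists of the sums of at most $N$ Dirac measures in $K$ with non-negative weights. Here $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain, $\omega_o\Subset\Omega$ is a nonempty open set with $C^3$ boundary $\Sigma$, and the control set $K\subset\Omega\setminus\overline\omega_o$ is nonempty and compact. The coefficient $\lambda_\varepsilon\in[0,\infty]$ is arbitrary, with $\infty$ standing for the Dirichlet condition.

Up to scaling, this is the model of light transport in photochemotherapy used by Clason and Kunisch [6], and $\varepsilon$ is the penetration depth of the light. They replace the bound on the number of sources by a control cost, which gives the convex problem

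$$
(\mathcal P_\alpha)\qquad \min_{u\in\mathcal M_+(K)}\ \tfrac12\|y-1\|^2_{L^2(\omega_o)}+\alpha\|u\|
$$

over all non-negative measures on $K$. They observe that the computed positions are hard to anticipate. We ask where the best $N$ sources lie when the tissue is strongly absorbing, and whether $(\mathcal P_\alpha)$ finds them.

The relaxation was applied to optode placement in [4], and the case $\alpha=0$ was analyzed in [7]. Fast algorithms are available once a finite, non-degenerate support is assumed [11, 16], and the support is understood for targets close to one generated by a few sources [9]. For homogeneous illumination we know of no result that determines the value or the solutions of $(\mathcal P_N)$. The closest results are the limiting densities for average distance [3] and compliance [5] location problems. In $(\mathcal P_N)$, by contrast, the sources have free intensities, interact by superposition, and create spots of light whose width depends on their position.

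We solve $(\mathcal P_N)$ to leading order for $\varepsilon\to0$ and $\sqrt\varepsilon N\to\Lambda\in(0,\infty)$, under the geometric assumptions (A1) and (A2) below (Theorem 4.3). Light reaches only a layer of thickness $\varepsilon$ beneath the set $\Pi\subset\Sigma$ of nearest points to points of $K$. If $\Pi$ has positive length, almost all sources retreat along the normals of $\Sigma$ to the far side of $K$, or to the cut locus, where each of them lights two spots. The relaxation places its sources on the near side if $\alpha>0$ (Proposition 5.1). Outside countably many decay rates, its parameter $\alpha$ shortens the lit set but does not thin the sources out to the order $\varepsilon^{-1/2}$ (Theorem 5.2).

That distances govern the limit goes back to Varadhan [17]. The main difficulty is that sources at different distances create Gaussian spots of different widths. For equal widths, the optimality of equal spacing belongs to the theories of best quadrature [18] and universal optimality [8]. We reduce the general case to this one by an orthogonal projection that does not increase the number of spots.

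Section 2 reduces the problem to the curve $\Sigma$, and section 3 solves the resulting periodic model problem. The limit of $(\mathcal P_N)$ is derived in section 4 and that of $(\mathcal P_\alpha)$ in section 5. Two examples follow in section 6.

Arcs of $\Sigma$ are identified with intervals through the arc length $s$, and $|E|$ is the length of $E\subset\Sigma$. We write $n$ for the outer normal, $\kappa$ for the curvature of $\Sigma$ (positive for a disc), and $\mathcal N_\tau$ for the centered Gaussian density of variance $\tau$. The *density* of a measure on $\Sigma$ means that of its absolutely continuous part.

## 2 GEOMETRY AND BOUNDARY LAYER

Let $d=\operatorname{dist}(\cdot,\omega_o)$. For $\xi\in K$ set

$$\varphi_\xi(x)=|x-\xi|-d(\xi),\qquad x\in\Sigma .$$

These functions are non-negative, 1-Lipschitz and uniformly bounded in $C^3(\Sigma)$. The zeros of $\varphi_\xi$ are called the *feet* of $\xi$ and form the set $P(\xi)$. At a foot $x$ we have $\xi=x+d(\xi)n(x)$ and

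$$\varphi_\xi''(x)=\kappa(x)+1/d(\xi)\geqslant0. \tag{2.1}$$

Let $\Pi$ be the compact set of all feet. For $x\in\Pi$, let $\ell(x)$ and $\ell_-(x)$ be the largest and the smallest value of $d(\xi)$ among the $\xi\in K$ with foot $x$, and put

$$T(x)=x+\ell(x)n(x),\qquad b(x)=\big(\kappa(x)+1/\ell(x)\big)^{-1/2},\qquad m(x)=\#P(T(x)).$$

The functions $\ell$ and $b$ are upper semicontinuous, so $Z=\{b=\infty\}$ is compact. Since the open disc of radius $\ell(x)$ about $T(x)$ misses $\Sigma$,

$$x\in P(\xi),\quad \xi\ne T(x)\qquad\Longrightarrow\qquad P(\xi)=\{x\}. \tag{2.2}$$

Let $\Pi_1$ be the set of $x\in\Pi\setminus Z$ with $m(x)=1$. Let $\Pi_2$ be the set of $x\in\Pi$ for which $T(x)$ is an interior point of $K$ and has exactly two feet $x,x^*$, neither in $Z$. We assume throughout:

**(A1)** The segments joining the points of $K$ to their feet lie in $\Omega$.

**(A2)** Almost every point of $\Pi$ belongs to $\Pi_1\cup\Pi_2$.

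Assumption (A1) holds if $\Omega$ is convex. Assumption (A2) holds for every $K$ if $\omega_o$ is convex. In general it asks that focal points, branch points of the cut locus, and intersections of the cut locus with $\partial K$ account only for a null set of feet.

**Lemma 2.1.** *The set $\Pi_2$ is open in $\Sigma$, and $x\mapsto x^*$ is a $C^1$ involution of $\Pi_2$ with $|dx^*/dx|=b(x^*)^2/b(x)^2$.*

*Proof.* Let $x\in\Pi_2$. By (2.1) and the implicit function theorem, for $\xi$ near $T(x)$ the function $\varphi_\xi$ has unique local minimizers $\pi_1(\xi)$ near $x$ and $\pi_2(\xi)$ near $x^*$, which are $C^1$ in $\xi$. With $d_i=|\xi-\pi_i|$ we have $d=\min(d_1,d_2)$ and $\nabla d_i=n(\pi_i)$. The two normals differ, so $\{d_1=d_2\}$ is locally a $C^1$ curve in the interior of $K$. On this curve $\xi=T(\pi_i(\xi))$ by (2.2).

Differentiating $\xi=\pi_i+d\,n(\pi_i)$ along the curve at unit speed gives

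$$1=(1+d\kappa(\pi_i))^2|\dot\pi_i|^2+\dot d^{\,2}.$$

Here $|\dot d|<1$, again because the normals differ. Both $\pi_i$ are therefore local diffeomorphisms, and the claim follows from $1+d\kappa=d/b^2$. □

We measure the quality of a control by its *gain*

$$\mathcal G_\varepsilon(u)=\frac1{2\varepsilon}\int_{\omega_o}(2y-y^2)\,dx,\qquad\text{so that}\qquad \tfrac12\|y-1\|^2_{L^2(\omega_o)}=\tfrac12\operatorname{area}(\omega_o)-\varepsilon\,\mathcal G_\varepsilon(u).$$

The radial fundamental solution of $1-\varepsilon^2\Delta$ satisfies

$$\Phi_\varepsilon(r)=(8\pi\varepsilon^3r)^{-1/2}e^{-r/\varepsilon}(1+O(\varepsilon)) \tag{2.3}$$

locally uniformly in $r>0$, and $-\varepsilon\Phi'_\varepsilon$ has the same expansion. With $u\in\mathcal M_+(K)$ we associate the measure $dw=\frac12\Phi_\varepsilon(d(\xi))\,du$ and the *profile*

$$F(x)=\int_Ke^{-\varphi_\xi(x)/\varepsilon}\,dw(\xi),\qquad x\in\Sigma.$$

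We write $Q(F)=\int(2F-F^2)\,ds$.

**Proposition 2.2.** *As $\varepsilon\to0$, uniformly in $u\in\mathcal M_+(K)$,*

$$\int_{\omega_o}y=(2+o(1))\,\varepsilon\int_\Sigma F,\qquad \int_{\omega_o}y^2=(2+o(1))\,\varepsilon\int_\Sigma F^2,\qquad \|w\|\leqslant\frac1\varepsilon\int_\Sigma F .$$

*Proof.* The last inequality holds for small $\varepsilon$ because $\varphi_\xi$ is 1-Lipschitz and has a zero.

We first remove the influence of $\partial\Omega$ by a weighted estimate of Agmon type [1]. Choose $\chi\in C_c^\infty(\Omega)$ equal to one near $\overline\omega_o$ and near the segments in (A1). The state of $\delta_\xi$ is $\chi\Phi_\varepsilon(|\cdot-\xi|)+h$. Here $h$ solves the state equation with a right-hand side $f$ that is supported in $\operatorname{supp}\nabla\chi$ and bounded by $C\Phi_\varepsilon(|\cdot-\xi|)$. By compactness, there is $c>0$ with $|x-\xi|+d(x)\geqslant d(\xi)+2c$ on this support.

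Fix $\eta\in(0,1)$ with $\eta\operatorname{diam}\Omega\leqslant c$, and let $\psi=-(1-\eta)d/\varepsilon$. We test with $e^{2\psi}h$ and drop the boundary term and $\varepsilon^2\|\nabla(e^\psi h)\|^2$, both of which are non-negative. This gives $\eta\|e^\psi h\|_{L^2(\Omega)}\leqslant\|e^\psi f\|_{L^2(\Omega)}$, and hence

$$\|h\|_{L^2(\omega_o)}\leqslant Ce^{-c/\varepsilon}\Phi_\varepsilon(d(\xi)).$$

Now let $\delta=\varepsilon^{3/4}$. Points of $\omega_o$ at depth greater than $\delta$ have distance at least $d(\xi)+\delta$ from $\xi$. The same holds for the points $x-tn(x)$ with $0\leqslant t\leqslant\delta$ and $\varphi_\xi(x)>2\delta$.

If $\varphi_\xi(x)\leqslant2\delta$, then $|\varphi_\xi'(x)|\leqslant C\sqrt\delta$, so the cosine of the angle between $\xi-x$ and $n(x)$ is $\pm1+O(\delta)$. The negative sign is impossible, since a fixed small step from $x$ into $\omega_o$ would then bring the distance to $\xi$ below $d(\xi)$. Consequently,

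$$|x-tn(x)-\xi|=d(\xi)+\varphi_\xi(x)+t+O(\delta^2),\qquad 0\leqslant t\leqslant\delta.$$

We insert this into (2.3), use $\delta^2=o(\varepsilon)$, and integrate against $u\geqslant0$. Up to a remainder whose $L^2(\omega_o)$ norm is at most $C\exp(-\varepsilon^{-1/4})\|w\|$, the state vanishes at depths greater than $\delta$ and satisfies

$$y(x-tn(x))=(2+o(1))\,F(x)\,e^{-t/\varepsilon},\qquad 0\leqslant t\leqslant\delta. \tag{2.4}$$

The remainder is negligible by the bound on $\|w\|$, and integration in normal coordinates completes the proof. □

For small $\varepsilon$, the sublevel sets of $(\mathcal P_N)$ and of $(\mathcal P_\alpha)$, $\alpha\geqslant0$, are therefore bounded, and solutions exist by weak-$\star$ compactness. If $\mathcal G_\varepsilon(u_\varepsilon)\geqslant0$, then $\int F_\varepsilon^2\leqslant3\int F_\varepsilon$, so the profiles are bounded in $L^2(\Sigma)$. For any family with bounded profiles,

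$$\mathcal G_\varepsilon(u_\varepsilon)=Q(F_\varepsilon)+o(1),\qquad \|w_\varepsilon\|\leqslant C/\varepsilon,\qquad F_\varepsilon\to0\ \text{ locally uniformly on }\Sigma\setminus\Pi. \tag{2.5}$$

Finally, suppose that $\varphi_\xi''\geqslant2c>0$ on an arc containing a critical point $s_0$ of $\varphi_\xi$. On this arc the source creates a Gaussian *spot*:

$$e^{-\varphi_\xi(s)/\varepsilon}=(1+o(1))\,e^{-\varphi_\xi(s_0)/\varepsilon}\exp\Big(-\frac{\varphi_\xi''(s_0)(s-s_0)^2}{2\varepsilon}\Big)+O\big(\exp(-c\,\varepsilon^{-1/4})\big), \tag{2.6}$$

uniformly in $\xi$. For $|s-s_0|\leqslant\varepsilon^{3/8}$ this is Taylor's formula. Elsewhere, both exponentials are bounded by the last term.

## 3 PERIODIC MODEL PROBLEM

Let $\mathbb T=\mathbb R/L\mathbb Z$, and let $H_\tau$ be the periodization of $\mathcal N_\tau$. Norms and inner products in this section are those of $L^2(\mathbb T)$. A *mixture with $N$ terms* is a function

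$$F=\sum_{j=1}^Na_jH_{\tau_j}(\cdot-x_j),\qquad a_j\geqslant0,\quad 0<\tau_j\leqslant1 .$$

We wish to maximize $Q(F)=L-\|1-F\|^2$ over weights, centers and variances. The answer involves the strictly increasing function

$$g(\rho)=\Big(\sum_{k\in\mathbb Z}e^{-4\pi^2k^2\rho^2}\Big)^{-1}=\rho\,\Big(\sum_{l\in\mathbb Z}\mathcal N_2(l/\rho)\Big)^{-1},\qquad g(0)=0. \tag{3.1}$$

The two expressions agree by Poisson summation. They show that $g(\infty)=1$ and $g'(0)=2\sqrt\pi$.

We use Sturm's theorem for the heat equation on the circle in the following form (see [2, 13]).

**(S)** *If $f\neq0$ is piecewise continuous on $\mathbb T$ and $t>0$, then the number of zeros of $H_t*f$, counted with multiplicity, is at most the number of sign changes of $f$.*

The number of sign changes is lower semicontinuous under pointwise convergence. Approximating Dirac measures by narrow boxes, we see that $H_{t/2}*\sigma$ has at most $M$ sign changes if $\sigma\ne0$ is a signed measure with $M$ atoms. By (S), $H_t*\sigma$ then has at most $M$ zeros with multiplicity.

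The next lemma adapts an induction used for Gaussian mixtures in [12].

**Lemma 3.1.** *If $F$ is a mixture with $N$ terms and $\mu\in\mathcal M_+(\mathbb T)$, then $F-H_1*\mu$ has at most $2N$ sign changes.*

*Proof.* By lower semicontinuity we may assume that $a_j>0$ and $1>\tau_1>\dots>\tau_N>\tau_{N+1}:=0$. Define

$$f_0=-H_{1-\tau_1}*\mu,\qquad f_j=H_{\tau_j-\tau_{j+1}}*(f_{j-1}+a_j\delta_{x_j}).$$

Then $f_0$ has no sign change and $f_N=F-H_1*\mu$. If $\delta_{x_j}$ is replaced by a sufficiently narrow box of mass one, the sum in parentheses is positive on the box and equals $f_{j-1}$ elsewhere. It thus has at most two more sign changes than $f_{j-1}$. By (S) and lower semicontinuity, the same is true of $f_j$. □

The bound does not depend on $\mu$, so it can be applied to a measure about which nothing is known in advance. Counting atoms through the zeros of a dual variable is a standard device for mixture models [14].

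**Proposition 3.2.** *Let $F$ be a mixture with $N$ terms, and let $\widetilde F=H_1*\mu$ be its orthogonal projection onto the closed convex cone $H_1*\mathcal M_+(\mathbb T)$. Then $\mu$ is a sum of at most $N$ Dirac measures, and*

$$Q(F)\leqslant Q(\widetilde F)-\|F-\widetilde F\|^2. \tag{3.2}$$

*Proof.* The cone contains the constant $1$. Hence $\langle F-\widetilde F,1-\widetilde F\rangle\leqslant0$, which is (3.2).

The optimality conditions of the projection state that $H_1*(F-\widetilde F)\leqslant0$, with equality on $\operatorname{supp}\mu$. Each point of the support is therefore a multiple zero. If $F\ne\widetilde F$, Lemma 3.1 and (S) leave room for at most $N$ such points.

If $F=\widetilde F$, let $\tau$ be the smallest variance with positive weight (the case $F=0$ is trivial). Were $\tau<1$, cancelling the convolution with $H_\tau$ would equate a measure having an atom with a smooth function. Hence $\tau=1$ and $\mu=\sum_j a_j\delta_{x_j}$. □

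For equal variances we compare a maximizer with one of its translates, an idea from the theory of best quadrature formulas [18].

**Theorem 3.3.** *The maximum of $Q$ over all mixtures with $N$ terms is $L\,g(N/L)$. It is attained for equally spaced centers, equal weights and variances one.*

*Proof.* Let $N\geqslant1$. By Proposition 3.2 it suffices to consider $F=H_1*\mu$, where $\mu\geqslant0$ has at most $N$ atoms. A maximizer exists by compactness and is not zero. Let $x_1,\dots,x_M$ be its atoms in cyclic order, and put $p=H_1*(1-F)$.

Varying weights and centers gives $p(x_j)=p'(x_j)=0$. By Lemma 3.1, applied with the Lebesgue measure, and by (S), these zeros are exactly double and there are no others. Moreover, $\langle1-F,F\rangle=0$ implies $\int p=\|1-F\|^2>0$. Thus $p>0$ away from the atoms.

Let $h$ be the smallest gap between consecutive atoms, let $\mu_h$ be the translate of $\mu$ by $h$, and set

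$$W=p-p(\cdot-h)=H_2*(\mu_h-\mu).$$

Suppose that $\mu_h\ne\mu$. The difference has at most $2M-1$ atoms, so $W$ has at most $2M-1$ zeros with multiplicity.

On the other hand, if $x_{j+1}-x_j=h$, then $x_{j+1}$ is a multiple zero of $W$. If $x_{j+1}-x_j>h$, then $W(x_j+h)>0>W(x_{j+1})$. With $k$ gaps of the first kind, we obtain $k$ multiple zeros and $2(M-k)$ points at which the sign of $W$ alternates. Between two consecutive such points, the number of zeros with multiplicity is odd. Hence $W$ has at least $2k+2(M-k)=2M$ zeros, a contradiction.

Therefore $\mu_h=\mu$, so the atoms are equally spaced and have equal weights. If $\bar F$ is the mean of $F$, Parseval's identity gives $Q(F)=L\big(2\bar F-\bar F^2/g(M/L)\big)$. This is largest for $\bar F=g(M/L)$ and $M=N$. □

**Corollary 3.4.** *The function $g$ is strictly concave, and $g'>0$ on $[0,\infty)$.*

*Proof.* Place optimally weighted, equally spaced rows of densities $\rho_1$ and $\rho_2$ on the two halves of $\mathbb T$. As $L\to\infty$, we have $Q=\frac L2(g(\rho_1)+g(\rho_2))+O(1)$ and $N=\frac L2(\rho_1+\rho_2)+O(1)$. Theorem 3.3 thus yields midpoint concavity. Since $g$ is continuous, strictly increasing, bounded, and analytic on $(0,\infty)$, both claims follow. □

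To locate the sources, we also need that each narrow spot causes a definite loss.

**Proposition 3.5.** *Let $\rho_0\geqslant0$, $\beta=g'(\rho_0)$ and $\tau_0,\eta\in(0,1)$. There exists $\gamma\in(0,\beta/2]$ such that, for all $L\geqslant1$ and all mixtures with $N$ terms and variances in $[\tau_0,1]$,*

$$Q(F)\leqslant L\,g(\rho_0)+\beta(N-L\rho_0)-\gamma N',$$

*where $N'$ is the number of terms with $\tau_j\leqslant1-\eta$.*

*Proof.* For given $\gamma\in(0,\beta/2]$ and $L$, it suffices to consider a maximizer of $Q-\beta N+\gamma N'$ among all such mixtures. One exists because this functional is upper semicontinuous, and $N$ and $\sum a_j$ are bounded where it is non-negative. The constants below depend only on $\beta,\tau_0,\eta$.

At the maximizer all weights are positive, so $\langle F,H_{\tau_j}(\cdot-x_j)\rangle=1$ for every $j$. After periodic extension to $\mathbb R$, this bounds the total weight in each unit interval by a constant. In particular, $F\leqslant C$. Deleting the $j$th term lowers $Q$ by $a_j^2\|H_{\tau_j}\|^2$, which must be at least $\beta/2$. Hence $a_j\geqslant a_0>0$. For the projection $\widetilde F=H_1*\mu$ we have $H_2*\mu=H_1*F\leqslant C$ on $\operatorname{supp}\mu$, so $\mu$ is also uniformly bounded on unit intervals.

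We claim that these bounds imply the existence of $R,c>0$ with

$$\int_{x_j-R}^{x_j+R}(F-\widetilde F)^2\geqslant c\qquad\text{whenever }\tau_j\leqslant1-\eta. \tag{3.3}$$

Otherwise we take counterexamples with $R\to\infty$ and $c\to0$, translate $x_j$ to the origin, and pass to a subsequence. In the limit,

$$\sum_ia_i\,\mathcal N_{\tau_i}(\cdot-x_i)=\mathcal N_1*\mu\quad\text{on }\mathbb R,$$

with the same bounds on unit intervals, with $a_i\geqslant a_0$, and with $\tau_*=\inf\tau_i\in[\tau_0,1-\eta]$. Convolution with a Gaussian is injective on bounded functions. For $0<t<\tau_*$ we therefore have

$$\sum_ia_i\,\mathcal N_{\tau_i-t}(\cdot-x_i)=\mathcal N_{1-t}*\mu .$$

The right-hand side is bounded uniformly in $t$, while the supremum of the left-hand side is at least $a_0(2\pi(\tau_*-t))^{-1/2}$. Letting $t\uparrow\tau_*$ gives a contradiction, which proves (3.3).

Each unit interval contains at most $C/a_0$ centers, so summing (3.3) gives $\|F-\widetilde F\|^2\geqslant c'N'$. By Proposition 3.2 and Theorem 3.3, $Q(F)\leqslant L\,g(N/L)-c'N'$. The assertion follows from concavity with $\gamma=\min(c',\beta/2)$. □

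## 4 OPTIMAL PLACEMENT

The limit problem is posed in terms of the number $\rho/\sqrt\varepsilon$ of spots per unit length. We call a measurable $\rho\geqslant0$ on $\Pi$ *admissible* for the budget $\Lambda$ if

$$\int_\Pi\frac\rho m\,ds\leqslant\Lambda\qquad\text{and}\qquad (b^2\rho)(x)=(b^2\rho)(x^*)\quad\text{for almost all }x\in\Pi_2 .$$

By Lemma 2.1, the second condition says that $\rho\,ds$ is invariant under $x\mapsto x^*$. Define

$$V(\Lambda)=\sup\Big\{\int_\Pi g(b\rho)\,ds:\ \rho\text{ admissible for }\Lambda\Big\}. \tag{4.1}$$

Large multiples of $b^{-2}$ show that $V(\Lambda)\to|\Pi|$ as $\Lambda\to\infty$.

For a finitely supported control $u_\varepsilon$, put

$$\nu_\varepsilon=\sqrt\varepsilon\sum_{\xi\in\operatorname{supp}u_\varepsilon}\delta_\xi.$$

By (2.1) and compactness, no $\xi\in K$ has two feet in a sufficiently short arc about a given point of $\Sigma\setminus Z$. For $\nu\in\mathcal M_+(K)$, the formula $\nu^\flat(E)=\int\#(P(\xi)\cap E)\,d\nu(\xi)$ therefore defines a locally finite measure on $\Sigma\setminus Z$. For $0<\theta<\min_Kd$, let

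$$K_\theta=\{\xi\in K:\ d(\xi)\leqslant\ell(x)-2\theta\text{ for some }x\in P(\xi)\}.$$

By (2.2), each point of $K_\theta$ has only one foot, and these compact sets exhaust $K\setminus T(\Pi)$.

We bound the gain from above by the blow-up method of [10].

**Proposition 4.1.** *Let $u_\varepsilon\geqslant0$ be finitely supported with $\mathcal G_\varepsilon(u_\varepsilon)\geqslant0$. Suppose that $\nu_\varepsilon\rightharpoonup^\star\nu$ and $(1-F_\varepsilon)^2ds\rightharpoonup^\star\sigma$ along a sequence $\varepsilon\to0$. Let $\rho$, $\rho_\theta$ and $e$ be the densities of $\nu^\flat$, $(\nu|_{K_\theta})^\flat$ and $\sigma$. Then, almost everywhere,*

$$e=1\ \text{ on }\Sigma\setminus\Pi,\qquad e\geqslant1-g(b\rho)\ \text{ on }\Pi,$$

*and the inequality is strict almost everywhere on $\{\rho_\theta>0\}$.*

*Proof.* The first claim follows from (2.5). Fix $x\in\Pi\setminus Z$ at which the three measures have these densities as derivatives. Write $b=b(x)$ and $\ell=\ell(x)$, and let $B\in(b,2b)$. Choose $\eta\in(0,1)$, independently of $B$, with

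$$\kappa(x)+\frac1{\ell-\theta}>\frac1{(1-\eta)b^2}.$$

By (2.1) and compactness, there is $r>0$ such that every $\xi\in K$ with $\varphi_\xi(x)\leqslant r$ satisfies, on the arc $J$ of radius $r$ about $x$,

$$\varphi_\xi''\geqslant\frac1{B^2},\qquad\text{and}\qquad\varphi_\xi''\geqslant\frac1{(1-\eta)b^2}\quad\text{if }d(\xi)\leqslant\ell-\theta. \tag{4.2}$$

Let $I$ be a closed arc about $x$ of radius less than $r/2$, so short that $\ell(\cdot)<\ell+\theta$ on $I\cap\Pi$.

Sources with $\min_I\varphi_\xi>\varepsilon^{3/4}$ contribute $o(1)$ to $F_\varepsilon$ on $I$. Each of the others satisfies (4.2) and has exactly one critical point in $J$, at distance $O(\varepsilon^{3/8})$ from $I$. By (2.5) and (2.6), we may replace $F_\varepsilon$ on $I$ by the corresponding sum of Gaussians, at the cost of $o(1)$ in $\int_I(2F_\varepsilon-F_\varepsilon^2)$.

Split this sum as $F^1+F^2$, where $F^1$ contains the Gaussians centered in $I$ at distance at least $\varepsilon^{1/4}$ from its ends. The function $t\mapsto2t-t^2$ is subadditive on $[0,\infty)$ and at most one. On $I$, the function $F^2$ tends to zero uniformly outside a set of length $4\varepsilon^{1/4}$. Periodizing $F^1$ with period $|I|$ changes it by $o(1)$ on $I$. Up to $o(1)$, the integral is therefore at most the value of $Q$ at this periodization.

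Measured in units of $B\sqrt\varepsilon$, the periodization is a mixture on a circle of length $L=|I|/(B\sqrt\varepsilon)$. Its variances $1/(B^2\varphi_\xi'')$ lie in $[\tau_0,1]$, where $\tau_0>0$ is independent of $B$ and $I$. They are at most $1-\eta$ for the sources with $d(\xi)\leqslant\ell-\theta$.

Let $K_I$ be the compact set of points of $K$ with a foot in $I$. The sets $\{\xi:\min_I\varphi_\xi\leqslant\varepsilon^{3/4}\}$ decrease to $K_I$. Hence the numbers $N$ and $N'$ of this mixture satisfy

$$\limsup\sqrt\varepsilon N\leqslant\nu(K_I)=\nu^\flat(I),$$

$$\limsup\sqrt\varepsilon\,(N-N')\leqslant\nu(K_I\cap\{d\geqslant\ell-\theta\})\leqslant\nu^\flat(I)-(\nu|_{K_\theta})^\flat(I).$$

We apply Proposition 3.5 with $\rho_0=b\rho(x)$, writing $\beta N-\gamma N'=(\beta-\gamma)N+\gamma(N-N')$. Since $I$ is closed, we obtain

$$\sigma(I)\geqslant|I|\big(1-g(\rho_0)\big)-\beta\big(B\nu^\flat(I)-|I|\rho_0\big)+\gamma B\,(\nu|_{K_\theta})^\flat(I).$$

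Dividing by $|I|$, shrinking $I$, and then letting $B\downarrow b$ gives $e(x)\geqslant1-g(b\rho(x))+\gamma b\rho_\theta(x)$. □

The matching controls consist of locally equidistant rows of sources.

**Proposition 4.2.** *If $\sqrt\varepsilon N_\varepsilon\to\Lambda\in(0,\infty)$, then $\liminf_{\varepsilon\to0}\max_{\mathcal M_{N_\varepsilon}(K)}\mathcal G_\varepsilon\geqslant V(\Lambda)$.*

*Proof.* Let $\rho$ be admissible and $\eta\in(0,1)$. By (A2), Lusin's theorem and inner regularity, $\{\rho>0\}$ is, up to a set of length $\eta$, a finite disjoint union of compact sets $E\subset\Pi_1$ and of disjoint pairs of compact sets $E,E^*\subset\Pi_2$. We can arrange that $\ell$ is continuous on each $E$, that $\rho$ varies on $E$ by a factor of at most $1+\eta$, and that $E$ lies in an arc, which for pairs is contained in $\Pi_2$.

Replace $\rho$ by $(1-\eta)\inf_E\rho$ on $E$, by the transported density on $E^*$, and by zero elsewhere. This changes $\int g(b\rho)$ by $O(\eta)$ and makes the budget constraint strict. It suffices to treat such densities.

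For $E\subset\Pi_1$ and $\vartheta\in[0,1)$, consider those points $x_j=\sqrt\varepsilon(j+\vartheta)/\rho$, $j\in\mathbb Z$, that lie in $E$, and place a source at each $T(x_j)$. By compactness and (2.6), it creates a single spot with center $x_j$ and variance $\varepsilon b(x_j)^2$. Choose its intensity so that this Gaussian has the integral

$$a_j=\sqrt\varepsilon\,\frac{g(b\rho)}{\rho}(x_j). \tag{4.3}$$

For a pair $E,E^*$, place the source at $T(x_j)+\varepsilon v_j$ instead. It creates spots at $x_j$ and $x_j^*$, and the displacement multiplies the ratio of their heights by

$$(1+o(1))\exp\big(v_j\cdot(n(x_j^*)-n(x_j))\big).$$

The normals differ uniformly on $E$. With bounded $v_j$ we can thus achieve (4.3) at both $x_j$ and $x_j^*$, up to a factor $1+o(1)$. These sources lie in $K$ for small $\varepsilon$, since $T(E)$ is a compact subset of its interior. By Lemma 2.1, the points $x_j^*$ have local spacing $(1+o(1))\sqrt\varepsilon/\rho(x_j^*)$.

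Since the sets $E$ are compact, the total number of sources is at most $\varepsilon^{-1/2}\big(\int\rho/m\,ds+o(1)\big)$, uniformly in $\vartheta$. For small $\varepsilon$ this is at most $N_\varepsilon$.

Now let $i,j$ run over all spots. Spots in different pieces interact negligibly. By uniform continuity on each piece, Gaussian decay and (3.1), we have uniformly in $j$

$$\sum_ia_i\,\mathcal N_{\varepsilon(b(x_i)^2+b(x_j)^2)}(x_i-x_j)\leqslant\Big[\frac{g(b\rho)}\rho\sum_{l\in\mathbb Z}\mathcal N_{2b^2}(l/\rho)\Big](x_j)+o(1)=1+o(1).$$

Hence $\int F_\varepsilon^2\leqslant\sum a_j+o(1)$ and $Q(F_\varepsilon)\geqslant\sum a_j-o(1)$. The average of $\sum a_j$ over $\vartheta$ equals $\int g(b\rho)\,ds$. We choose $\vartheta$ for which the sum is at least its average and conclude by (2.5). □

**Theorem 4.3.** *Assume (A1), (A2) and $|\Pi|>0$. Let $\sqrt\varepsilon N_\varepsilon\to\Lambda\in(0,\infty)$, and let $u_\varepsilon$ solve $(\mathcal P_{N_\varepsilon})$ with state $y_\varepsilon$. Then (4.1) has a unique maximizer $\rho_\Lambda$, and as $\varepsilon\to0$,*

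$$\tfrac12\|y_\varepsilon-1\|^2_{L^2(\omega_o)}=\tfrac12\operatorname{area}(\omega_o)-\varepsilon V(\Lambda)+o(\varepsilon),$$

$$\sqrt\varepsilon\sum_{\xi\in\operatorname{supp}u_\varepsilon}\delta_\xi\ \rightharpoonup^\star\ T_\#\Big(\frac{\rho_\Lambda}m\,ds\Big),$$

*where $T_\#$ denotes the image measure under $T$.*

*Proof.* Comparison with $u=0$ gives $\mathcal G_\varepsilon(u_\varepsilon)\geqslant0$. Every sequence $\varepsilon\to0$ thus has a subsequence to which Proposition 4.1 applies, with $\nu(K)\leqslant\Lambda$.

Let $\hat\nu$ be the image of $\nu$ under the map that sends $\xi$ to $T(x)$, $x\in P(\xi)$. This map is well defined by (2.2), and it loses no feet, so $\hat\nu^\flat\geqslant\nu^\flat$. If a point of $T(\Pi)$ has a foot $x\in\Pi_1\cup\Pi_2$, then it equals $T(x)$, and its set of feet is $\{x\}$ or $\{x,x^*\}$, respectively. It follows that $\hat\nu^\flat$ is invariant under the involution on $\Pi_2$, and that its density $\hat\rho\geqslant\rho$ satisfies

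$$T_\#(\hat\rho/m\;ds)\leqslant\hat\nu. \tag{4.4}$$

Hence $\hat\rho$ is admissible. Propositions 4.1 and 4.2 and (2.5) now give

$$V(\Lambda)\leqslant\lim\mathcal G_\varepsilon(u_\varepsilon)=|\Sigma|-\sigma(\Sigma)\leqslant\int_\Pi(1-e)\leqslant\int_\Pi g(b\rho)\leqslant\int_\Pi g(b\hat\rho)\leqslant V(\Lambda).$$

Equality holds throughout. This proves the expansion and shows that $\hat\rho$ is a maximizer of (4.1). By Corollary 3.4 the maximizer is unique. It exhausts the budget, since otherwise a small multiple of $b^{-2}$ could be added.

Comparing masses, we find equality in (4.4). Therefore $\hat\nu^\flat$ is absolutely continuous, and $\nu$-almost no point has a foot in $Z$. The measure $(\nu|_{K_\theta})^\flat\leqslant\hat\nu^\flat$ is then absolutely continuous as well. Its density vanishes by the strictness in Proposition 4.1. Thus $\nu(K_\theta)=0$ for all $\theta$, and

$$\nu=\hat\nu=T_\#(\rho_\Lambda/m\;ds).$$

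The limit does not depend on the subsequence. □

**Remark 4.4 (Optimal density).** The concave problem (4.1) has a Lagrange multiplier $\beta>0$ for the budget. Pointwise maximization gives

$$
\begin{aligned}
b\,g'(b\rho_\Lambda)&=\beta&&\text{on }\Pi_1,\text{ where }2\sqrt\pi\,b>\beta,\\
[b\,g'(b\rho_\Lambda)](x)+[b\,g'(b\rho_\Lambda)](x^*)&=\beta&&\text{on }\Pi_2,\text{ where }2\sqrt\pi\,(b(x)+b(x^*))>\beta,
\end{aligned}
$$

and $\rho_\Lambda=0$ elsewhere. Since $\beta$ is a supergradient of $V$ at $\Lambda$, we have $\beta\leqslant|\Pi|/\Lambda$. For large budgets, $\rho_\Lambda$ is therefore positive almost everywhere on $\Pi$.

## 5 MEASURE SPACE RELAXATION

Let $D$ be the union of the components of $\Omega\setminus K$ that meet $\omega_o$. We call $K\cap\partial D$ the *near side* of $K$. The maximum principle confines the solutions of $(\mathcal P_\alpha)$ to it; see [15] for a related statement with transport costs.

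**Proposition 5.1.** *For $\alpha>0$, every solution of $(\mathcal P_\alpha)$ is supported in $K\cap\partial D$.*

*Proof.* Let $p$ solve the state equation with right-hand side $\chi_{\omega_o}(y-1)$. The optimality conditions (cf. [6, Remark 2.5]) are $p\geqslant-\alpha$ on $K$ and $p=-\alpha$ on $\operatorname{supp}u$.

For $\eta>0$, the function $\min(p+\alpha+\eta,0)$ vanishes near $K$. Its product with $\chi_{\Omega\setminus D}$ is thus an admissible test function, and testing with it shows that it is zero. Hence $p\geqslant-\alpha$ on $\Omega\setminus D$. A point of $\operatorname{supp}u$ outside $\overline D$ would be a local minimum of $p$ at which $\varepsilon^2\Delta p=p=-\alpha<0$, which is impossible. □

The power needed at distance $d$ grows like $e^{d/\varepsilon}$, so the relevant values of $\alpha$ are exponentially small. For $a\in[0,\infty]$, put $\Pi^a=\{x\in\Pi:\ell_-(x)<a\}$.

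**Theorem 5.2.** *Assume (A1) and (A2). Let $\alpha_\varepsilon\geqslant0$ satisfy $\varepsilon\log(1/\alpha_\varepsilon)\to a\in[0,\infty]$, where $|\{\ell_-=a\}|=0$. Then the solutions $u_\varepsilon$ of $(\mathcal P_{\alpha_\varepsilon})$ satisfy*

$$\mathcal G_\varepsilon(u_\varepsilon)\to|\Pi^a|,\qquad F_\varepsilon\to\chi_{\Pi^a}\ \text{ in }L^2(\Sigma).$$

*If $|\Pi^a|>0$, then $\sqrt\varepsilon\,\#\operatorname{supp}u_\varepsilon\to\infty$.*

The condition on $a$ excludes at most countably many values, and $a=\infty$ includes $\alpha_\varepsilon=0$.

*Proof.* Comparison with $u=0$ gives $\mathcal G_\varepsilon(u_\varepsilon)\geqslant0$ and $\alpha_\varepsilon\|u_\varepsilon\|\leqslant C$. Let $x\in\Pi$ with $\ell_-(x)>a$, and choose $a<a'<\ell_-(x)$. By (2.3), $w_\varepsilon(\{d\geqslant a'\})\to0$. On the compact set $K\cap\{d\leqslant a'\}$, the values $\varphi_\xi(x)$ are bounded away from zero. Together with (2.5), this shows that $F_\varepsilon\to0$ almost everywhere on $\Sigma\setminus\Pi^a$.

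For $x\in\Pi_1\cup\Pi_2$, the point $x+\ell_-(x)n(x)$ has $x$ as its only foot. This follows from (2.2), since $\ell_-<\ell$ on $\Pi_2$. Moreover, $b_-=(\kappa+1/\ell_-)^{-1/2}\leqslant b<\infty$ there.

Let $E\subset\Pi^a\cap(\Pi_1\cup\Pi_2)$ be a finite disjoint union of compact subsets of arcs, with $\ell_-$ continuous on $E$. Apply the single-spot construction of Proposition 4.2 with $\ell_-$ in place of $\ell$ and with a constant density $\rho$. It gives controls $\tilde u_\varepsilon$ with

$$\liminf\mathcal G_\varepsilon(\tilde u_\varepsilon)\geqslant\int_Eg(b_-\rho)\,ds,\qquad\alpha_\varepsilon\|\tilde u_\varepsilon\|=o(\varepsilon),$$

where the second relation follows from $\max_E\ell_-<a$. We compare $u_\varepsilon$ with $\tilde u_\varepsilon$, let $\rho\to\infty$, and let $E$ exhaust $\Pi^a$. This yields $\liminf\mathcal G_\varepsilon(u_\varepsilon)\geqslant|\Pi^a|$, that is,

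$$\limsup\|1-F_\varepsilon\|_{L^2(\Sigma)}^2\leqslant|\Sigma\setminus\Pi^a| .$$

By Fatou's lemma, the integral over $\Sigma\setminus\Pi^a$ already uses up this bound. Hence $F_\varepsilon\to1$ in $L^2(\Pi^a)$. On the complement, $1-F_\varepsilon\to1$ almost everywhere with convergence of the norms, and therefore in $L^2$. Both limits follow.

If $\sqrt\varepsilon\,\#\operatorname{supp}u_\varepsilon$ were bounded along a sequence, Proposition 4.1 would give $e\geqslant1-g(b\rho)>0$ almost everywhere on $\Pi$. But we have just shown that $e=0$ almost everywhere on $\Pi^a$. □

Suppose that $0<|\Pi^a|<|\Pi|$ in Theorem 5.2, and choose $\Lambda$ with $V(\Lambda)>|\Pi^a|$. By Theorem 4.3, a smaller tracking error than that of $u_\varepsilon$ is then achieved with a vanishing fraction of its number of sources. This comparison concerns only the number of sources, and the sparser control may need much more power.

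**Remark 5.3 (Signed controls).** The shadow $\Sigma\setminus\Pi$ is caused by the sign constraint. Suppose that every component of $\Omega\setminus\overline\omega_o$ meets the interior of $K$. If $f\in L^2(\omega_o)$ is orthogonal to all states, its adjoint state vanishes on $K$ and, by analyticity, on $\Omega\setminus\overline\omega_o$. Signed controls in $K$ therefore approximate in $L^2(\omega_o)$ the state of every control on a nearby outer parallel curve of $\Sigma$. For that curve, (A1) and (A2) hold with $\Pi=\Sigma$. By Theorem 5.2, the supremum of the gain over signed controls in $K$ is at least $|\Sigma|-o(1)$.

## 6 EXAMPLES

Let $\Omega$ be convex and let $K=\{R_1\leqslant|\xi|\leqslant R_2\}$.

First let $\omega_o$ be the concentric disc of radius $r<R_1$. Then $\Pi=\Pi_1=\Sigma$ and

$$b^2=r\,(1-r/R_2),\qquad V(\Lambda)=2\pi r\,g\Big(\frac{b\Lambda}{2\pi r}\Big).$$

The optimal sources equidistribute on the outer circle. Since $g(0.37)>0.99$, a number of

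$$N=2.33\,\sqrt{\frac{r}{\varepsilon\,(1-r/R_2)}}$$

sources asymptotically achieves 99% of the gain of the best non-negative measure. For $\alpha>0$, the relaxation uses only the inner circle. By Theorem 4.3 applied to that circle, this restriction alone multiplies the number of sources needed for a given gain by

$$\sqrt{\frac{1-r/R_2}{1-r/R_1}}.$$

For the radii of the first example in [6], the factor is about 1.60. It is unbounded as $R_1\downarrow r$.

Next let $\omega_o$ consist of two discs of radius $r$ centered at $(\pm c,0)$, with $r<c<R_1-r$. The cut locus is the vertical axis, and (A2) holds. On each disc, the arc of half-angle $\arctan(R_1/c)$ facing the other disc lies outside $\Pi$. More than a quarter of $\Sigma$ thus stays dark in the limit, however many non-negative sources are used, although every point of $\Sigma$ is visible from $K$. For large $\Lambda$, the optimal sources fill the outer circle and the two segments of the vertical axis inside $K$. These segments lie in the interior of the control set, where Proposition 5.1 excludes any source of the relaxation with $\alpha>0$.

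## 7 CONCLUSION

For planar, strongly absorbing media satisfying (A1) and (A2), the placement of a number of light sources of order $\varepsilon^{-1/2}$ reduces to the explicit concave problem (4.1). Its solution determines the leading-order gain and the distribution of the sources, which differs from that of the measure space relaxation. We have not obtained a rate of convergence, nor shown that every minimizer is locally equidistant, and the exact order of the number of sources of $(\mathcal P_\alpha)$ remains open. In three dimensions the model problem is posed on a plane, where the zero counting of section 3 is not available.
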